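# For Cautious Stationary Bayesians, Modesty About Periodicity Requires Hesitation

Claude

*Autonomous unpublished manuscript*

Brian Weatherson (2015) has argued that imprecise Bayesians can escape a charge that Gordon Belot (2013) brings against precise ones. The charge concerns an agent who watches an endless stream of 0s and 1s, and wants to know whether it is periodic. If she has a single countably additive prior, she is certain that her opinion will settle on the right side. Yet if she is open-minded, it does so only on a meagre set of streams. Weatherson builds a set of priors that is open-minded and gives probability at least 1/2 to its own failure. He offers this as a consistency proof, and leaves open which further virtues such a set can have. I will show that one natural improvement is impossible, and determine exactly what has to be conceded to make it possible.

Weatherson's agent has two virtues besides the ones he advertises. She is *cautious*: unless the data run twice through some pattern, she is confident that the stream is aperiodic. And she is *prompt*: if the pattern survives for one further digit, she is confident that the stream is periodic. But none of her priors is *stationary*. Each treats the moment at which she happened to start looking as special.

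That defect cannot be repaired while keeping both virtues. Suppose an agent demands r > 1 repetitions before she takes a pattern seriously. Suppose that, for a pattern of length k, she may then hesitate for at most h(k) further digits, where h(k)/k is nonincreasing. I prove that such an agent can have a stationary prior among her priors, and still be modest, if and only if

$$\sum_k \frac{h(k)}{k^2}=\infty .$$

So one digit of hesitation is not enough, and neither is k/log²k, while k/log k is. When the series diverges, two stationary priors suffice. They can give failure a probability as near 1 as we like, and they remain modest after any finite evidence. There is also an exact criterion for agents who demand more repetitions of longer patterns.

Later work on Belot's argument has examined finite additivity, rival accounts of modesty, and which inductive problems make failure typical.¹ I know of no result there that limits imprecise agents in this way. The nearest precedents are in combinatorics on words. Every Sturmian sequence has arbitrarily long blocks of the form ww beginning at every position (Allouche et al. 2001). Richomme observed, using a lemma of Ilie (2007), that a sequence with this property must contain a block with period k and length 2k+1. Currie and Rampersad (2010), who report that observation, found the sharp constant 7/3 for the powers that such a binary sequence can avoid. Richomme's observation is a relative of the case r = 2, h = 1 of Lemma 2 below. The series criterion, in both directions, is new as far as I know.

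## 1 The Puzzle

The data stream is x = x₀x₁x₂…, and p is the proposition that x consists of some finite block repeated for ever. A *string* is a nonempty finite binary sequence. A *stretch* of x is a string of consecutive digits of x, and a *prefix* is a stretch starting at position 0. For a measure P, I write P(y) for the measure of the set of streams with prefix y.

A positive integer k is a *period* of y iff any two digits of y that are k places apart agree. Write |y| for the length of y, and π(y) for its least period.

A *prior* is a countably additive Borel probability measure that gives every string positive probability. A *representor* R is a nonempty set of priors, updated by conditionalisation. After seeing y, the agent is *confident* in a proposition iff every member of R gives it conditional probability above 1/2.

The agent *succeeds* on x iff, from some point on, she is confident in whichever of p and ¬p is true. This is Weatherson's corporate definition. Let F be the set of streams on which she does not succeed. We will use three conditions.

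- **Open-Mindedness**: Every string has an extension after which she is confident in p, and one after which she is confident in ¬p.
- **Modesty**: The infimum of P(F) over P ∈ R is positive.
- **Resilient Modesty**: For every y, the infimum of P(F | y) over P ∈ R is positive.

The first two are the most demanding versions that Weatherson considers. The third is something he wants, but does not prove to be attainable.

I will rely on three standard facts.² In the first two, ℱ₀, ℱ₁, … are increasing σ-fields.

- *Lévy's zero-one law.* If E is in the σ-field they generate, then P(E | ℱⱼ) converges almost surely to the truth value of E.
- *The conditional Borel–Cantelli lemma.* If Eⱼ ∈ ℱⱼ and Σ P(Eⱼ | ℱⱼ₋₁) = ∞ almost surely, then almost surely infinitely many Eⱼ occur.
- *The Fine–Wilf theorem.* A string of length at least k+k′ with periods k and k′ has period gcd(k, k′).

## 2 Making the Puzzle Stationary

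A measure is *stationary* iff deleting the first digit of the stream leaves it unchanged. The fair-coin measure is stationary, as is every exchangeable measure and every Markov chain in equilibrium. Stationarity expresses the thought that the source was running before the agent arrived, and that her arrival makes no difference to it.

To describe how the agent responds to evidence, take two functions a and h from [1, ∞) to (0, ∞). Think of a(k) as the amount of data she needs before she takes a pattern of length k seriously, and h(k) as the further data she may use to make up her mind. Until Section 5, I assume that:

1. a(1) > 1, and a(k)/k is nondecreasing;
2. δ(k) = h(k)/a(k) is nonincreasing.

So longer patterns need at least as many repetitions, and are allowed no more hesitation in proportion. Put θ = 1 − 1/a(1). Then 0 < θ < 1, and

$$k\le(1-\theta)\,a(k).\tag{1}$$

Call y *suggestive* iff |y| ≥ a(π(y)), and *compelling* iff |y| ≥ a(π(y)) + h(π(y)). Say that R *meets* (a, h) iff the following hold for all but finitely many strings y.

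- **Caution**: If y is not suggestive, then after y the agent is confident in ¬p.
- **Promptness**: If y is compelling, then after y the agent is confident in p.

Nothing is required of her in between.

These conditions entail open-mindedness. Repeating y often enough gives a compelling string. And y followed by m zeros and a one has least period greater than m, so for large m it is not suggestive.

Weatherson's representor meets them with a(k) = 2k and h(k) = 1. Each member mixes a single stationary prior, his Pr₂, with point masses on aperiodic streams that have no compelling prefix. Apart from finitely many exceptions, Pr₂ is confident in p after suggestive strings and in ¬p after the rest (his Lemma 2, extended in Lemma 4 below). The point masses can only lower the probability of p, and they have no effect after a compelling string. They supply all of the modesty, and they are the only part of the construction that is not stationary.

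Finally, define k₀ = 1, kⱼ₊₁ = a(kⱼ), and

$$S=\sum_{j\ge0}\delta(k_j).$$

The kⱼ grow at least geometrically. Everything will turn on whether S is finite.

## 3 Prompt Agents Are Proud

A member of R is already certain that, if the stream is aperiodic, it will have only finitely many compelling prefixes. So she can expect failure only if she expects infinitely many near misses, in which a pattern breaks down just before it becomes compelling. Weatherson arranges for all the near misses to start at position 0. A stationary prior must expect them equally at every position, and we will see that there isn't room for so many.

Fix a positive integer m. Call position i of x *quiet* iff no stretch starting at i with length at least m is compelling. Fix K ≥ 2m/θ. If a(k)/k is unbounded, also take K so large that a(K) ≥ 8K.

Call (i, k) a *lapse*, with period k, iff k ≥ K, i is quiet, and some suggestive stretch starting at i has least period k. Let L(i, k) be the supremum of the lengths of stretches that start at i and have period k. Extending a string never reduces its least period. So for any lapse, quietness gives

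$$a(k)\le L(i,k)<a(k)+h(k).\tag{2}$$

Say that the lapse *covers* position t iff 0 ≤ t − i < θa(k)/2. In that case t − i < L(i, k) − k, by (1) and (2). The pattern therefore breaks at the same place whether we start from i or from t, and

$$L(t,k)=L(i,k)-(t-i),\qquad L(t,k)\ge k+\frac{\theta a(k)}2,\qquad L(t,k)\ge \frac{a(k)}2.\tag{3}$$

**Lemma 1.** *There is a positive integer d, depending only on a and h, such that for every stream x and position t:*

*(i) at most h(k) + 1 lapses with period k cover t;*

*(ii) if q₀ < q₁ < … are the periods of the lapses that cover t, then $q_l\ge k_{\lfloor l/d\rfloor}$.*

*Proof.* By (3), different lapses with period k that cover t have different values of L(i, k). So (i) follows from (2).

For (ii), it suffices to find d with $q_{l+d}\ge a(q_l)$, since a is increasing and q₀ ≥ k₀. Let (i, k) and (i′, k′) be lapses covering t, with k < k′.

First suppose that a(k)/k is bounded. Choose C with a(q) + h(q) ≤ Cq for all q ≥ 1. The position u = max(i, i′) is quiet, and both lapses cover it. Let v be the stretch of length ⌈θk/2⌉ starting at u. By (3), v occurs again at u + k and at u + k′, so k′ − k is a period of v. Since u is quiet and |v| ≥ m, the string v is not compelling. Hence

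$$\theta k/2\le |v|<C\pi(v)\le C(k'-k).$$

So k′ > (1 + θ/(2C))k, and any d with (1 + θ/(2C))ᵈ ≥ C will do.

Now suppose that a(k)/k is unbounded. By (3), the stretch of length ⌈a(k)/2⌉ starting at t has periods k and k′. If k′ ≤ a(k)/4, the Fine–Wilf theorem gives it period g = gcd(k, k′), a proper divisor of k′. Now consider the stretch of length L(i′, k′) starting at i′. It has period k′, and it contains a block of length k′ with period g. So it has period g, although its least period is k′. This contradiction shows that k′ > a(k)/4 ≥ 2k. Therefore $q_{l+3}\ge4q_{l+1}>a(q_l)$, and d = 3 will do. ∎

The next proof uses the familiar device of mass transport (see Häggström 1997).

**Lemma 2.** *Suppose S < ∞, and let P be a stationary probability measure. Then P-almost every stream with only finitely many compelling prefixes has only finitely many suggestive prefixes.*

*Proof.* Let each lapse divide one unit of mass equally among the positions it covers. For a lapse with period k there are w(k) = ⌈θa(k)/2⌉ of these. By Lemma 1, and since δ and 1/a are nonincreasing, the mass received by any position is at most

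$$\sum_l\frac{h(q_l)+1}{w(q_l)}\ \le\ \frac{2d}{\theta}\sum_j\left(\delta(k_j)+\frac1{k_{j+1}}\right).$$

Call the right-hand side Z. It is finite.

Whether (i, k) is a lapse depends only on the stream from position i onwards. So by stationarity its probability, $b_k$, is independent of i. The expected mass received by position t is thus at least the sum of $b_k$ over those k with w(k) ≤ t + 1. Letting t grow gives $\sum_k b_k\le Z$. So, almost surely, only finitely many pairs (0, k) are lapses. This holds almost surely for all m at once.

If x has only finitely many compelling prefixes, then position 0 is quiet for some m, and the least periods of the prefixes of x tend to infinity. Infinitely many suggestive prefixes would then give infinitely many lapses (0, k). ∎

**Theorem 3.** *Suppose S < ∞ and R meets (a, h). Then every stationary P ∈ R has P(F) = 0. So if R has even one stationary member, it is not modest.*

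*Proof.* If x is periodic, all its sufficiently long prefixes are compelling, and the agent succeeds by Promptness.

For P-almost every aperiodic x, Lévy's law says that P's conditional probability for p tends to 0. By Promptness, such an x has only finitely many compelling prefixes. By Lemma 2, it almost surely has only finitely many suggestive ones. By Caution, every member of R is then confident in ¬p from some common time onwards. ∎

The stationary member is not just certain of its own success, as any Bayesian prior is. It is certain that the whole representor will succeed, however many other members there are, and whether or not they are stationary.

## 4 Meeting the Challenge, Slowly

Now suppose S = ∞. Replacing h by min(h, a) preserves this and our standing assumptions, and can only make Promptness more demanding. So we may assume h ≤ a.

We start by adapting Weatherson's Pr₂ to an arbitrary a. Let φ be the fair-coin measure, and let α(k) = ⌈a(k)⌉. For each k and each string w of length k, put mass $2^{-\alpha(k)}$ on the stream www…, adding the masses when a stream arises more than once. Call the resulting measure ν. Its total mass is $\|\nu\|=\sum_k2^{k-\alpha(k)}<\infty$. It is stationary, since deleting a digit just rotates the blocks of each length.

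**Lemma 4.** *If y is suggestive, then ν(y) > φ(y). For all but finitely many other y, ν(y) < φ(y).*

*Proof.* Write m = |y| and π = π(y). Counting blocks gives

$$\frac{\nu(y)}{\phi(y)}=\sum_{\substack{k\le m\\ k\text{ a period of }y}}2^{m-\alpha(k)}+\sum_{k>m}2^{k-\alpha(k)}.\tag{4}$$

The second sum is positive, and tends to 0 as m grows. If y is suggestive, the term k = π in the first sum is at least 1.

Otherwise m ≤ α(π) − 1. Since a(π + i) ≥ a(π) + i·a(1), we have α(π + i) ≥ α(π) + ⌊i·a(1)⌋. So the first sum is at most $\sum_{i\ge0}2^{-1-\lfloor i\,a(1)\rfloor}$. This constant is less than 1, because a(1) > 1. ∎

Next we need stationary replacements for Weatherson's point masses. I will build a random sequence over a larger alphabet and then code it in binary. The sequence is made by overlaying sparser and sparser periodic sets of marks, in the manner of Toeplitz sequences (Jacobs and Keane 1969). The gaps between the marks will be cut to just the length of a near miss.

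Choose an integer M ≥ 2 + 4/θ so large that B = ⌈8(M+1)/θ⌉ + 2 satisfies 16B ≤ M². The alphabet is {0,1} × {0, …, B}. Give its letters distinct binary labels of a common length.

Fix a string y, and an integer ρ greater than both |y| and the label length. Code each letter by the word

$$1^{\rho}\,0\,y\,0\,(\text{its label})\,0.$$

These codewords have a common length n. In any concatenation of them, $1^\rho$ occurs exactly at the beginnings of codewords.

To measure lengths in letters, put A(q) = a(nq)/n and H(q) = h(nq)/n. Then A(q)/q is nondecreasing, q ≤ (1−θ)A(q), and H ≤ A. Let N₀ = 4B². Given Nⱼ, write Aⱼ = A(Nⱼ) and Hⱼ = H(Nⱼ), and let Nⱼ₊₁ be the least multiple of Nⱼ that is at least MAⱼ. Thus

$$MN_j\le MA_j\le N_{j+1}\le(M+1)A_j .$$

Choose integers e and j₀ with $a(1)^{e-1}\ge M+1$ and $k_{j_0}\ge nN_0$. Applying a to k a total of e times gives at least (M+1)a(k). So by induction $nN_j\le k_{j_0+ej}$. Since δ is nonincreasing and S = ∞, the sum of Hⱼ/Aⱼ = δ(nNⱼ) diverges. Hence

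$$\sum_j H_j/N_{j+1}=\infty.\tag{5}$$

Put gⱼ = ⌊Aⱼ + Hⱼ⌋ − 3, so that gⱼ < 2Aⱼ < Nⱼ₊₁. Choose a subset Dⱼ of {gⱼ, …, Nⱼ₊₁ − 1} that contains both endpoints, and whose consecutive elements differ by at most θAⱼ/4. Using steps of size ⌊θAⱼ/4⌋ ≥ θAⱼ/8, we can do this with at most B elements. Give the elements of Dⱼ distinct *colours* from {1, …, B}.

Given an offset sⱼ modulo Nⱼ₊₁, call an integer t a *j-mark* iff t − sⱼ is congruent modulo Nⱼ₊₁ to an element of Dⱼ, and give it that element's colour. A *j-clearing* is an interval of gⱼ consecutive integers whose first element is congruent to sⱼ modulo Nⱼ₊₁. Any interval of at least θAⱼ/4 integers that contains no j-mark lies inside a j-clearing.

Now choose s₀, s₁, … in turn. Each is chosen uniformly at random from the values that satisfy this condition:

(∗) For each i < j, no j-mark is congruent modulo Nᵢ to an i-mark.

For a given i, this excludes at most B² residue classes modulo Nᵢ, and Σᵢ B²/Nᵢ ≤ 1/2. So at least half the values of sⱼ are allowed. Moreover, among any c consecutive values, at least c/2 − jB² are allowed. Conditional on the earlier offsets, each allowed value has probability between 1/Nⱼ₊₁ and 2/Nⱼ₊₁.

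By (∗), no integer is a mark at two levels. Define the letter zₜ as follows. Its first coordinate is 1 iff t ≡ s₀ modulo N₀. Its second coordinate is the colour of t if t is a mark, and 0 otherwise. Adding 1 to all the offsets preserves their joint distribution, so z is stationary.

Concatenate the codewords for z₀, z₁, …, and delete the first U digits, where U is independent and uniform on {0, …, n−1}. The resulting binary stream is stationary. Call its distribution μ. Clearly μ(y) > 0. Also, every string of length at least 2n with positive μ-probability contains $1^\rho$, and no string with positive μ-probability contains $1^{\rho+1}$.

**Lemma 5.** *Only finitely many compelling strings have positive μ-probability. In particular, μ(p) = 0.*

*Proof.* Suppose a compelling string w, with least period k, occurs in the coding of z. We derive a contradiction once |w| exceeds a bound that is independent of the offsets.

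By (1), the first |w| − k ≥ θ|w| digits of w recur k places later. If w is long, these digits contain $1^\rho$, so k = nq for an integer q. The complete codewords inside w then give a stretch of z with period q and length L, where

$$L\ge |w|/n-2\ge A(q)+H(q)-2.\tag{6}$$

Let I be the first L − q positions of this stretch, so that $z_t=z_{t+q}$ for t ∈ I. We have q ≤ (1−θ)(L+2). So if w is long, |I| ≥ θL/2 ≥ N₀. The first coordinate of z then shows that N₀ divides q. Let j be greatest such that Nⱼ divides q.

I claim that neither I nor I + q contains a j-mark. Let t be a j-mark. The positions t ± q are congruent to t modulo Nⱼ, and hence modulo every earlier Nᵢ. By (∗), they are not marks at any other level, whether higher or lower. Nor are they j-marks with the same colour as t, since Nⱼ₊₁ does not divide q. So $z_{t\pm q}\ne z_t$, which proves the claim.

By (6), L ≥ Aⱼ − 2 ≥ Aⱼ/2, and so |I| ≥ θAⱼ/4. Therefore I and I + q each lie in a j-clearing. In particular |I| < 2Aⱼ, which gives

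$$L\le 2|I|/\theta<4A_j/\theta\le(M-2)A_j<N_{j+1}-g_j .$$

Distinct j-clearings are separated by at least Nⱼ₊₁ − gⱼ positions. So I and I + q lie in the same clearing, and

$$L\le g_j\le A_j+H_j-3 .$$

But either q = Nⱼ, or else q ≥ 2Nⱼ and A(q) ≥ 2Aⱼ ≥ Aⱼ + Hⱼ. Either way, (6) gives L ≥ Aⱼ + Hⱼ − 2, a contradiction.

For the last claim, there are countably many periodic streams, and each has infinitely many compelling prefixes. ∎

**Lemma 6.** *μ-almost every stream has infinitely many suggestive prefixes.*

*Proof.* Let ℓⱼ = ⌈Aⱼ⌉ + 1, and let Jⱼ = {0, …, ℓⱼ − 1}. Let Eⱼ be the event that Jⱼ lies in a j-clearing. Let Gⱼ be the event that Jⱼ contains no i-mark with i > j. Let ℱⱼ be generated by s₀, …, sⱼ.

There are at least gⱼ − ℓⱼ + 1 ≥ Hⱼ − 5 consecutive values of sⱼ that would make Eⱼ true. So

$$\Pr(E_j\mid\mathcal F_{j-1})\ge\frac{(H_j-5)/2-jB^2}{N_{j+1}} .$$

The sum of these bounds diverges, by (5) and the geometric growth of the Nⱼ. So almost surely infinitely many Eⱼ occur.

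For i > j, at most Bℓⱼ values of sᵢ put an i-mark in Jⱼ. Since ℓⱼ ≤ 2Aⱼ and Nⱼ₊₂ ≥ M²Aⱼ,

$$\Pr(\neg G_j\mid\mathcal F_j)\le\sum_{i>j}\frac{2B\ell_j}{N_{i+1}}\le\frac{8BA_j}{N_{j+2}}\le\frac{8B}{M^2}\le\frac12 .$$

Let Wₘ be the event that Eⱼ and Gⱼ both occur for some j ≥ m. Whenever j ≥ m and Eⱼ occurs, Pr(Wₘ | ℱⱼ) ≥ 1/2. Almost surely this happens infinitely often, so by Lévy's law Wₘ has probability 1. As m was arbitrary, almost surely Eⱼ and Gⱼ occur together for infinitely many j.

When they do, the only marks in Jⱼ are at levels below j. So z has period Nⱼ on Jⱼ. The first n(ℓⱼ − 1) ≥ a(nNⱼ) digits of the binary stream then have period nNⱼ, and so form a suggestive prefix. ∎

It remains to assemble the priors. There will be two, and each will expect the other to fail.³

**Theorem 7.** *Suppose S = ∞, and let ε > 0. There is a representor consisting of two stationary priors that meets (a, h), is resiliently modest, and has P(F) > 1 − ε for both members P. The same conclusions hold for the set of all mixtures of these two priors.*

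*Proof.* Use the construction above to obtain μ₀, μ₁, μ₂, …, with strictly increasing values of ρ. Arrange that every string is used as y once with an even index and once with an odd index. Since the values of ρ differ, any two of these measures both give positive probability to only finitely many strings.

For i ≥ 2, let Vᵢ be the set of suggestive strings w with μᵢ(w) > 0 such that either w is compelling, or $\mu_{i'}(w)>0$ for some i′ < i. By Lemma 5 and the previous paragraph, Vᵢ is finite. By Lemma 4, we can choose 0 < cᵢ ≤ 2⁻ⁱ such that

$$c_i\le2^{-i}\bigl(\nu(w)-\phi(w)\bigr)\quad\text{for all }w\in V_i .$$

Put c₀ = c₁ = c, a large constant. For b = 0, 1, let $P_b$ be the normalisation of

$$\phi+\nu+\sum_{i\equiv b\ (\mathrm{mod}\ 2)}c_i\mu_i .$$

These are stationary priors. The measure ν is concentrated on p, and the other components give p measure 0. So $P_b(p\mid w)>1/2$ iff

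$$\nu(w)>\phi(w)+\sum_{i\equiv b}c_i\mu_i(w).\tag{7}$$

Caution is immediate from Lemma 4. Also, since $\sum_{i\ge2}2^{-i}<1$, we have:

(†) If w is suggestive, and every i ≡ b with μᵢ(w) > 0 has i ≥ 2 and w ∈ Vᵢ, then (7) holds.

A sufficiently long compelling string has probability 0 under μ₀ and μ₁, and belongs to Vᵢ for every other i that gives it positive probability. So (†) gives Promptness.

Now fix i, and let b have the opposite parity. Let w be a sufficiently long suggestive string with μᵢ(w) > 0. Then $\mu_{i'}(w)=0$ for all i′ ≤ i + 1 other than i. For any larger i′ with $\mu_{i'}(w)>0$, we have $w\in V_{i'}$. So by (†), $P_b(p\mid w)>1/2$. By Lemmas 5 and 6, then, μᵢ-almost every stream is aperiodic and yet makes $P_b$ confident in p infinitely often. Hence μᵢ(F) = 1 for every i.

It follows that each member gives F probability at least c/(c + ‖ν‖ + 2). This exceeds 1 − ε for large c. For every y, each member includes some μᵢ with μᵢ(y) > 0, so $P_b(F\mid y)>0$. This is resilient modesty.

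Finally, the conditional probabilities of a mixture are weighted averages of those of P₀ and P₁. So adding mixtures changes neither the agent's verdicts nor these lower bounds. ∎

**Theorem 8.** *Under assumptions 1 and 2 of Section 2, some modest representor with a stationary member meets (a, h) iff S = ∞. If a(k) = rk with r > 1, this condition is equivalent to Σ h(k)/k² = ∞.*

*Proof.* The first claim combines Theorems 3 and 7. If a(k) = rk, then kⱼ = rʲ and $S=\sum_j h(r^j)/r^{j+1}$. Since h(k)/k is nonincreasing, the second claim is Cauchy's condensation test. ∎

The theorem also covers the standard that Weatherson uses informally to motivate open-mindedness, on which a pattern of length k is repeated more than k times. If a(k) = k(k+1), then log log kⱼ grows linearly in j. So hesitation of order k²/log log k permits stationary modesty, and hesitation of order k²/(log log k)² does not.

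## 5 Objections and Replies

Three objections concern the assumptions of Theorem 3. I will state them together, since the replies jointly mark out its scope.

**Objection 1.** *On the corporate interpretation, a representor can have virtues that its members lack. Perhaps the set should be indifferent to when observation begins, without any member being stationary.*

**Objection 2.** *Caution and Promptness make the standard of evidence depend only on the length of a pattern. A sensible agent might be quicker to accept some patterns than others of the same length.*

**Objection 3.** *An agent need not be cautious. She might take a long pattern seriously after seeing a tiny fraction of it recur.*

**Reply.** Take the first objection. Let TP be the distribution that P assigns to the stream with its first digit deleted. The natural corporate requirement is that TP ∈ R whenever P ∈ R. Suppose R is also convex, and closed under weak convergence of probability measures. Then it has a stationary member anyway, by the usual Krylov–Bogolyubov argument: the averages $(P+TP+\dots+T^{m-1}P)/m$ lie in R, and they have a weak limit point, which is stationary. So the objection is no help to such representors. I make no claim about those that lack these closure properties.

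As for the second objection, the standard can vary with the pattern, so long as it doesn't matter where in the pattern the agent came in. Call the first π(y) digits of y, taken up to cyclic rotation, the *cycle* of y.

**Proposition 9.** *Let 1 < r ≤ r′. Suppose h(k)/k is nonincreasing and Σ h(k)/k² < ∞. Assign to each cycle γ of length k a threshold $a_\gamma\in[rk,r'k]$. Call a string y with cycle γ suggestive iff $|y|\ge a_\gamma$, and compelling iff $|y|\ge a_\gamma+h(\pi(y))$. If R satisfies Caution and Promptness in this sense, then every stationary member gives F probability 0.*

*Proof.* Repeat Section 3 with the new meanings of the two terms, using a(k) = rk to define θ and covering. Inequality (2) becomes $a_\gamma\le L(i,k)<a_\gamma+h(k)$, which still implies (3). All lapses with period k that cover t have the same cycle, namely that of the k digits starting at t. So Lemma 1(i) holds. The bounded case of Lemma 1(ii) needs only (3) and a constant C ≥ r such that |y| ≥ Cπ(y) makes y compelling. We can take C = r′ + h(1). The rest is unchanged. ∎

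The third objection does identify a way out. Caution cannot simply be deleted from the result.

**Proposition 10.** *Let a(k) = k + ½log₂k, which violates assumption 1, and let h(k) = 2log₂(2k). Some modest representor, all of whose members are stationary, meets (a, h).*

*Proof.* Keep α(k) = ⌈a(k)⌉, and let β(k) = ⌊a(k) + h(k)⌋. Define ν′ like ν, with β in place of α. It is finite, since $2^{k-\beta(k)}\le k^{-2}$. Let $\nu_q$ put mass $2^{-\alpha(q)}$ on www… for each w of length q. Its total mass is at most $q^{-1/2}$. Take as members the normalisations $P_q$ of $\phi+\nu'+\nu_q$, for q ≥ 1.

Formula (4), with β for α, shows that ν′(y) > φ(y) when y is compelling. This gives Promptness.

Suppose y is not suggestive. As β is strictly increasing on the integers, the first sum in that formula is at most $2^{2-h(\pi(y))}$. Also π(y) tends to infinity with |y|. So ν′(y)/φ(y) tends to 0, uniformly over such y. And $\nu_q(y)/\phi(y)\le1/2$ for every q once |y| ≥ 4: it is 0 or $2^{|y|-\alpha(q)}\le1/2$ when q ≤ |y|, and at most $q^{-1/2}$ when q > |y|. This gives Caution for this a.

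If the first α(q) digits have period q, they make $P_q$ confident in p. Take q = l². Under φ, this event has probability at least 1/(2l) given the first l² digits, and it is settled by the first (l+1)² digits. So almost surely it happens for infinitely many l, and φ(F) = 1. Every member therefore gives F probability at least 1/(2 + ‖ν′‖). ∎

This agent has members who become confident that the stream is periodic when a block of a million digits is followed by its own first ten digits. Someone might be willing to defend that. I have not determined the exact amount of hesitation needed for standards between this one and a fixed number of repetitions, and my results concern only the question of periodicity.

But for Weatherson's own question, and his own standard of two repetitions, the matter is settled. His agent gets her modesty from a single digit of indecision. If she admits even one stationary prior, and her allowance h(k) is nonincreasing as a fraction of k, she can be modest just when that allowance makes Σ h(k)/k² diverge.

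## Notes

¹ On finite additivity, see Elga (2016), Nielsen and Stewart (2019), and Gong et al. (2021). For a rival account of modesty, see Cisewski et al. (2018). On the range of problems where failure is typical, see Zaffora Blando (2024). References to Weatherson's lemmas follow the preprint of his paper.

² For the first two, see Williams (1991, chapters 12 and 14). The third is from Fine and Wilf (1965).

³ The idea of two Bayesians, each of whom expects the other to behave badly, goes back to Freedman (1965).
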